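# A Sharp Dimension Threshold for Weak Greedy Tensor Product Approximations to Parametric Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The progressive proper generalized decomposition solves a parametric equation by adding one rank-one term at a time. We compare it with best low-rank approximation for symmetric coercive operators that are finite linear combinations of fixed operators, with coefficients Lipschitz in $d$ parameters. Each step must be optimal in its parametric factor and achieve a fixed fraction $\gamma\le 1$ of the largest possible gain. For $d\le2$ the method attains every algebraic rate of best approximation. For $d\ge3$ it attains every such rate of order below $1/(d-2)$, and this bound is sharp if $\gamma$ may be small. Moreover, for $d\ge3$ and every $\gamma<1$, it can converge merely algebraically on a diffusion problem whose solution has finite rank. The counterexamples do not cover $\gamma=1$. Galerkin updates after the steps $1,2,4,\dots$ restore all algebraic rates for every $d$.

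**Keywords** Tensor products · Low-rank approximation · Greedy algorithms · Proper generalized decomposition · Saturation

**Mathematics Subject Classification** 15A69 · 41A25 · 41A46 · 65N15

## 1 Introduction

Let $Y$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $\mu$ be a finite Borel measure on $T=[-1,1]^d$. We consider equations $W(t)f(t)=b(t)$, $t\in T$, where

$$W(t)=\sum_{j=1}^{\ell}\theta_j(t)B_j,\qquad (W(t)y,y)\ge c_0|y|^2,\quad c_0>0. \tag{1.1}$$

The $B_j$ are bounded symmetric operators and the $\theta_j$ are Lipschitz functions. A standard example is the diffusion equation

$$-\operatorname{div}\Big(\Big(1+\kappa\sum_{j=1}^d t_j1_{D_j}\Big)\nabla f(t)\Big)=b(t) \tag{1.2}$$

in $Y=H_0^1(D)$ with the Dirichlet inner product. Here $0<\kappa\le1/2$, and $D_0,D_1,\dots,D_d$ are disjoint nonempty open subsets of a bounded domain $D$.

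We assume that $f\in L^2(\mu;Y)=L^2(\mu)\otimes Y$. The energy norm and the error of best rank-$r$ approximation are

$$\|f\|_W^2=\int (W(t)f(t),f(t))\,d\mu(t),\qquad e_r(f)=\inf_{u_k,v_k}\Big\|f-\sum_{k=1}^r u_k\otimes v_k\Big\|_W .$$

The progressive *proper generalized decomposition* (PGD) [2, 14] computes the terms one after another and never revises them. Let $R$ be the current error and $0\ne v\in Y$. The best correction of the form $u\otimes v$ is

$$(Q_vR)(t)=\frac{(W(t)R(t),v)}{(W(t)v,v)}\,v. \tag{1.3}$$

We call $R\mapsto R-Q_vR$ the *step with vector $v$*, and $\Delta(R,v)=\|Q_vR\|_W$ its *gain*. The step lowers $\|R\|_W^2$ by $\Delta(R,v)^2$. For $0<\gamma\le1$, it is *$\gamma$-admissible* if

$$\Delta(R,v)\ge\gamma\,\Delta(R),\qquad \Delta(R)=\sup_{z\neq0}\Delta(R,z).$$

A *$\gamma$-greedy expansion* of $f$ is a sequence $R_0=f,R_1,R_2,\dots$ generated by $\gamma$-admissible steps. For $\gamma=1$ this is the pure greedy algorithm, which subtracts best rank-one approximations. The case $\gamma<1$ allows for an inexact solution of the nonconvex rank-one problems, for instance by an alternating iteration that is stopped after an update of $u$.

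The basic question is how much one loses by never revising a term. More precisely, for which $\alpha>0$ does the implication

$$e_r(f)\le A(r+1)^{-\alpha}\ \ (r\ge0)\quad\Longrightarrow\quad \|R_m\|_W\le CA(m+1)^{-\alpha}\ \ (m\ge0) \tag{1.4}$$

hold?

Convergence of the PGD was proved by Le Bris, Lelièvre, and Maday [13] for the Poisson equation, and in [7, 9] for convex problems. In finite dimensions it is exponential, at a rate that may depend on the dimensions [7]. The dimension-independent rates known to us for general energy norms come from the theory of arbitrary dictionaries. If $f$ is an absolutely convergent sum of rank-one terms, that theory gives the order $1/6$ for $\gamma=1$ [8]. This was improved to $0.182\ldots$ in [17], which is optimal for general dictionaries [11]. For $\gamma<1$ one has the order $\gamma/(4+2\gamma)$ [18]. These orders do not improve when $e_r(f)$ decays faster, and the greedy construction is known to perform considerably worse than best approximation in some problems [15]. Implications like (1.4) are available for reduced basis methods [6, 10], but these project onto all previously chosen vectors in every step.

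We show that the answer is governed by the number of parameters. By Theorem 3.3, implication (1.4) holds for all $\gamma\in(0,1]$ provided that

$$(d-2)\,\alpha<1. \tag{1.5}$$

For $d\le2$ this is no restriction. Theorem 4.1 shows that for $d\ge3$ the restriction is real, already for problem (1.2) and solutions of finite rank. If $\alpha>1/(d-2)$, then (1.4) fails for some $\gamma>0$. If $\gamma<1$ is given, however close to one, then (1.4) fails for some $\alpha$. Hence, *for each fixed $\gamma<1$, all algebraic rates are inherited for all problems (1.1) if and only if $d\le2$.* Finally, Theorem 5.2 shows that $O(\log m)$ Galerkin updates during the first $m$ steps remove the restriction.

Our starting point is the paper [19] by Uschmajew. He deduced from the first-order conditions that the factors of best $L^2$ approximations are as smooth as the target, and suggested that this might help in proving rates for algorithms. In an energy norm, each step preserves such information only approximately. Condition (1.5) describes when the accumulated defect is harmless.

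Several tools are borrowed. Trace potentials under rank-one updates are familiar from [4]. Moving a vector almost without loss by many projections is the Zeno effect [1], which also underlies counterexamples on products of projections [12]. The phase acquired along a closed path is that of Pancharatnam and Berry [5, 16]. Rank bounds from Neumann series appear in [3], and updated versions of the PGD in [9, 14].

## 2 The Main Idea

We write $\|\cdot\|_0$ for the norm of scalar or $Y$-valued $L^2$ functions. A function $R\in L^2(\mu;Y)$ is identified with the Hilbert–Schmidt operator

$$R\colon Y\to L^2(\mu),\qquad Rz=(R(\cdot),z).$$

Its operator norm is $\|R\|$, and its singular values are $s_k(R)$. Since $\|\cdot\|_W$ and $\|\cdot\|_0$ are equivalent, $e_r(R)^2$ is comparable to $\sum_{k>r}s_k(R)^2$. For a vector $x$, the symbol $xx^*$ denotes the operator $(\cdot,x)x$.

Suppose first that $W=1$ and $|v|=1$. Then (1.3) says that $u=Rv$, which is the integral equation of [19, Lemma 2.1]. The new error $R'$ satisfies $R'R'^*=RR^*-uu^*$. Thus all factors $u$ stay in the range of $f$, and no singular value ever increases.

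To recover part of this for general $W$, we freeze the coefficients. After rescaling the $B_j$, we may assume $|\theta_j(t)-\theta_j(t')|\le|t-t'|_\infty$. For $1/h\in\mathbb N$, partition $T$ into $h^{-d}$ cubes $T_i$ of side $2h$. Let $W_i$ be the value of $W$ at the center $t^i$ of $T_i$. On $T_i$ we have

$$W(t)=W_i^{1/2}\Big(1+\sum_j\xi_j(t)E_j\Big)W_i^{1/2}, \tag{2.1}$$

where

$$\xi_j(t)=\frac{\theta_j(t)-\theta_j(t^i)}{2h},\qquad E_j=2h\,W_i^{-1/2}B_jW_i^{-1/2}.$$

Here $|\xi_j|\le1/2$ and $\|E_j\|\le C_0h$. We always assume $\ell C_0h\le1/2$. The local version of $R$ is the operator $R_{(i)}=1_{T_i}RW_i^{1/2}$ from $Y$ to $L^2(T_i,\mu)$.

**Lemma 2.1** *Let $R'=R-Q_vR$. Fix $i$, put $\hat v=W_i^{1/2}v/|W_i^{1/2}v|$, and write $E_j\hat v=\varepsilon_j\hat v+z_j$ with $z_j\perp\hat v$. Then $p_i=R_{(i)}\hat v$ and $q_i=R'_{(i)}\hat v$ satisfy*

$$R'_{(i)}R_{(i)}'^*=R_{(i)}R_{(i)}^*-p_ip_i^*+q_iq_i^*,\qquad q_i=-\sum_j\xi_j\big(\varepsilon_jq_i+R_{(i)}z_j\big). \tag{2.2}$$

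*Proof* The operators $R_{(i)}$ and $R'_{(i)}$ agree on $\hat v^\perp$, which gives the first identity. By (2.1), the first-order condition $(W(t)R'(t),v)=0$ reads $q_i+\sum_j\xi_jR'_{(i)}E_j\hat v=0$. This is the second identity. □

The defect $q_iq_i^*$ is of order $h^2$, but it occurs on $h^{-d}$ cubes. The balance between these two powers produces (1.5). We also need to compare the gain with the operator norm.

**Lemma 2.2** *There are $c,C>0$, depending only on $W$, such that $c\|R\|\le\Delta(R)\le C\|R\|$.*

*Proof* By (1.3), $\Delta(R)$ is comparable to the operator norm of the function $t\mapsto W(t)R(t)$. Pointwise multiplication by $\theta(t)B$ turns the operator $R$ into $\theta RB^*$, whose norm is at most $\|\theta\|_\infty\|B\|\|R\|$. This proves the upper bound. For the lower bound, fix one value of $h$. On each cube, the Neumann series in (2.1) represents $W(t)^{-1}$ as an absolutely convergent sum of such products. □

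## 3 Rates Below the Critical Order

In this section and in Sect. 5, constants may depend on $d,\ell,c_0$, on bounds for the $B_j$ and $\theta_j$, on $\gamma$, and on the exponents. They do not depend on $f$, $\mu$, or the dimension of $Y$.

### 3.1 A Trace Potential

Fix $0<\beta<1$ and set

$$\phi(x)=\frac{(1+x)^\beta-1}{\beta},\qquad \psi(x)=x\phi'(x)=x(1+x)^{\beta-1}.$$

The function $\psi(x)/x^\beta$ increases and $\psi(x)/x$ decreases. It follows that $\psi\le\phi\le\psi/\beta$.

**Lemma 3.1** *Let $G$ and $G'$ be nonnegative trace class operators. Then*

$$\operatorname{tr}\phi(G')\le\operatorname{tr}\phi(G)+\operatorname{tr}\big(\phi'(G)(G'-G)\big).$$

*If $xx^*\le G$, then $(\phi'(G)x,x)\le\psi(\|x\|^2)$.*

*Proof* The first assertion is Klein's inequality. If $e$ is a unit eigenvector of $G$ with eigenvalue $\lambda$, concavity gives

$$(\phi(G')e,e)\le\phi((G'e,e))\le\phi(\lambda)+\phi'(\lambda)\big((G'e,e)-\lambda\big),$$

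and we sum over an orthonormal eigenbasis. For the second assertion, the Löwner–Heinz inequality gives $(1+G)^{\beta-1}\le(1+xx^*)^{\beta-1}$. □

To absorb the multiplications by $\xi_j$ in (2.2), we include all monomials $\xi^\nu$ in the potential:

$$G_i=\sum_{\nu\in\mathbb N_0^\ell}\xi^\nu R_{(i)}R_{(i)}^*\,\xi^\nu,\qquad \Phi(R)=\sum_i\operatorname{tr}\phi(G_i).$$

The series converges in trace norm, and $\|G_i\|\le C\|R\|^2$ with $C$ independent of $h$.

**Lemma 3.2** *Let $\beta>1-2/d$. Then $h$ can be chosen, independently of $R$, such that:*

(i) $\Phi(R)\le C\sum_k\psi(s_k(R)^2)$;

(ii) $\|R\|_W^2\le C\Phi(R)$ *whenever* $\|R\|\le1$;

(iii) $\Phi(R')\le\Phi(R)-c\,\psi(\|R\|^2)$ *for every $\gamma$-admissible step $R\mapsto R'$.*

*Proof* Define a norm on $L^2(T_i,\mu)$ by

$$[x]_i^2=\sum_\nu(\phi'(G_i)\xi^\nu x,\xi^\nu x).$$

Shifting the summation index shows that $[\xi_jx]_i\le[x]_i$. If $xx^*\le R_{(i)}R_{(i)}^*$, then Lemma 3.1 applies to every $\xi^\nu x$, and therefore

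$$[x]_i^2\le\sum_\nu\psi\big(4^{-|\nu|}\|x\|_0^2\big)\le(1-4^{-\beta})^{-\ell}\,\psi(\|x\|_0^2). \tag{3.1}$$

We first prove (iii), with constants independent of $h$. Let $|v|=1$ and $s=\|R\|>0$. Lemmas 2.1 and 3.1 give

$$\Phi(R')-\Phi(R)\le-\sum_i[p_i]_i^2+\sum_i[q_i]_i^2. \tag{3.2}$$

Put $w=\sum_j|RB_jv|$, so that $\|w\|_0\le Cs$. On $T_i$,

$$p_i=\frac{RW_iv}{|W_i^{1/2}v|},\qquad R_{(i)}E_j\hat v=\frac{2h\,RB_jv}{|W_i^{1/2}v|}. \tag{3.3}$$

The function $RW_iv$ differs from $(WR,v)$ by at most $hw$ on $T_i$. Admissibility and Lemma 2.2 give $\|(WR,v)\|_0\ge cs$. Hence $\sum_i\|p_i\|_0^2\ge cs^2$ for small $h$, and

$$\sum_i[p_i]_i^2\ge\phi'(Cs^2)\sum_i\|p_i\|_0^2\ge c\,\psi(s^2). \tag{3.4}$$

Next let $x_{ij}=R_{(i)}z_j/(C_0h)$. Since $|z_j|\le C_0h$, estimate (3.1) applies to $x_{ij}$. Since $\sum_j|\varepsilon_j|\le1/2$, the second identity in (2.2) gives

$$[q_i]_i\le 2C_0h\sum_j[x_{ij}]_i .$$

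By (3.3), $|x_{ij}|\le Cw$ on $T_i$. Thus $\sum_i\|x_{ij}\|_0^2\le S$ with $S=Cs^2$. Hölder's inequality yields

$$\sum_i\psi(\|x_{ij}\|_0^2)\le\psi(S)\sum_i\big(\|x_{ij}\|_0^2/S\big)^\beta\le C h^{-d(1-\beta)}\psi(s^2).$$

Consequently,

$$\sum_i[q_i]_i^2\le Ch^{2-d(1-\beta)}\psi(s^2).$$

The exponent of $h$ is positive. Together with (3.2) and (3.4), this proves (iii) for a sufficiently small $h$, which we now fix.

For (i), write $R_{(i)}R_{(i)}^*=\sum_kx_kx_k^*$ with $\|x_k\|_0=s_k(R_{(i)})\le Cs_k(R)$. Then

$$\operatorname{tr}\phi(G_i)\le\beta^{-1}\operatorname{tr}(\phi'(G_i)G_i)=\beta^{-1}\sum_k[x_k]_i^2,$$

and (3.1) applies. Statement (ii) follows from $\operatorname{tr}\phi(G_i)\ge\phi'(\|G_i\|)\operatorname{tr}(R_{(i)}R_{(i)}^*)$. □

### 3.2 Comparison with Best Approximation

**Theorem 3.3** *Let $W$ satisfy (1.1), let $0<\gamma\le1$, and let $\alpha>0$ with $(d-2)\alpha<1$. Then (1.4) holds for every $\gamma$-greedy expansion.*

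*Proof* By assumption, we can choose $\beta\in(0,1)$ with

$$1-\frac2d<\beta<\frac1{2\alpha+1}. \tag{3.5}$$

The hypothesis in (1.4) implies $s_k(f)\le CAk^{-\alpha-1/2}$. Fix $n\in\mathbb N$. By homogeneity we may assume $A=n^{\alpha+1/2}$. Since $\psi(x)\le\min(x^\beta,x)$, Lemma 3.2(i) gives

$$\Phi(f)\le C\sum_{k\le n}(n/k)^{\beta(2\alpha+1)}+C\sum_{k>n}(n/k)^{2\alpha+1}\le Cn.$$

The potential never increases, and it drops by a fixed amount in every step that starts with $\|R_m\|>1$. Hence $\|R_m\|\le1$ for some $m\le Cn$. For this $m$, Lemma 3.2(ii) shows that

$$\|R_m\|_W^2\le Cn=CA^2n^{-2\alpha}.$$

As $\|R_m\|_W$ is nonincreasing and $\|R_0\|_W\le A$, the theorem follows. □

*Remark 3.4* Admissible steps can be found without nonconvex optimization. If $W(t)\le c_1$, a leading right singular vector of the computable residual $WR$ is $\gamma$-admissible with $\gamma=(c_0/c_1)^{1/2}$.

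## 4 Saturation for Three or More Parameters

**Theorem 4.1** *Let $d\ge3$ and let $\mu$ be Lebesgue measure. Consider the following statement about a pair $(\alpha,\gamma)$: for some $\kappa\in(0,1/2]$ and some right-hand side, problem (1.2) has a solution $f$ of finite rank, real analytic in $t$, with a $\gamma$-greedy expansion satisfying*

$$\|R_m\|_W\ge c\,m^{-\alpha}\qquad(m\ge1)$$

*for some $c>0$.*

(a) *For every $\alpha>1/(d-2)$, the statement holds for some $\gamma>0$.*

(b) *For every $\gamma\in(0,1)$, it holds for some $\alpha<\infty$.*

We first prescribe a sequence of steps, not necessarily admissible, which keeps creating many singular values of comparable size. We then use the singular values created in one stage to carry out the next stage by admissible steps.

### 4.1 Notation

In problem (1.2), $W(t)$ acts on $H_0^1(D_j)$ as multiplication by $1+\kappa t_j$ for $j\ge1$, and on $H_0^1(D_0)$ as the identity. Take a two-dimensional subspace of each of the former spaces, and all of the latter. Their sum is invariant under every $W(t)$. If $R$ takes values in this sum, restricting the vectors $v$ to it does not change $\Delta(R)$. We may therefore assume

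$$Y=\mathbb C^d\oplus H,\qquad W(t)=\operatorname{diag}(1+\kappa t_1,\dots,1+\kappa t_d)\oplus1,$$

where $H$ is an infinite-dimensional complex Hilbert space. Let $a_1,\dots,a_d$ be the standard basis of $\mathbb C^d$.

The complex structure is only a notational device. The real inner product is $\operatorname{Re}\langle\cdot,\cdot\rangle$, and steps and singular values refer to it. The two steps with vectors $v$ and $\mathrm iv$ together give the $W(t)$-orthogonal projection onto the complement of $\mathbb Cv$. We put

$$\|R\|_{\mathbb C}=\sup_{|z|=1}\|\langle R,z\rangle\|_0,$$

so that $\|R\|\le\|R\|_{\mathbb C}$. For $|v|=1$, formula (1.3) gives

$$\big|\Delta(R,v)-\|Rv\|_0\big|\le C\kappa\|R\|,\qquad \|Q_vR-Rvv^*\|\le C\kappa\|R\|, \tag{4.1}$$

with $C$ depending only on $d$.

We take $\kappa$ such that $L=(4-\kappa^2)/(2\kappa)$ is an integer. There are arbitrarily small such $\kappa$. Define

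$$\chi_j(t)=\exp\Big(\frac{2\pi\mathrm iL}{2+\kappa t_j}\Big),\qquad g(t)=\prod_{j=1}^d\frac{\sqrt{L\kappa}}{2+\kappa t_j}.$$

The variable $L/(2+\kappa t_j)$ ranges over an interval of length one. By substitution, the functions $g\chi^\nu$, $\nu\in\mathbb Z^d$, are orthonormal.

### 4.2 Creating Oscillations

**Lemma 4.2** *Let $z\in H$ be a unit vector, $1\le j\le d$, $\lambda\in\mathbb N$, and $0<\varepsilon<1$. There is a sequence of at most $C(L\lambda)^2/\varepsilon$ steps with vectors in $\mathbb Cz\oplus\mathbb Ca_j$ that has the following effect on any $R$ with $\langle R,a_j\rangle=0$. It multiplies $\langle R,z\rangle$ by $(1+\eta)\chi_j^\lambda$ and changes nothing else. The function $\eta$ is independent of $z$ and $R$, and $\|\eta\|_\infty\le\varepsilon$.*

*Proof* Fix $t$ and put $w=1+\kappa t_j$. For $\zeta\in\mathbb C$, the vector $y_\zeta=z+(\zeta/w)a_j$ is $W(t)$-orthogonal to $v_\zeta=a_j-\bar\zeta z$. Hence the steps with vectors $v_{\zeta'}$ and $\mathrm iv_{\zeta'}$ map

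$$y_\zeta\ \longmapsto\ \frac{w+\zeta\bar\zeta'}{w+|\zeta'|^2}\;y_{\zeta'}.$$

Start at $y_0=z$. Move $\zeta$ from $0$ to $1$ in $n$ equal increments. Then move it $L\lambda$ times clockwise around the unit circle, with $n$ equal increments per turn. Finally return to $0$ through the initial points.

A radial edge $\{\zeta,\zeta'\}$ is used in both directions and contributes

$$\frac{(w+\zeta\zeta')^2}{(w+\zeta^2)(w+\zeta'^2)}=1-\frac{w(\zeta-\zeta')^2}{(w+\zeta^2)(w+\zeta'^2)}=1+O(n^{-2}).$$

An edge on the circle contributes

$$\frac{w+e^{2\pi\mathrm i/n}}{w+1}=\exp\Big(\frac{2\pi\mathrm i}{n(2+\kappa t_j)}+O(n^{-2})\Big).$$

The product of all factors is $\chi_j^\lambda\exp(O(L\lambda/n))$, uniformly in $t$. Choose $n=\lceil CL\lambda/\varepsilon\rceil$. The number of steps is $2(L\lambda+2)n$. □

Throughout this procedure, the component of $R(t)$ in $\mathbb Cz\oplus\mathbb Ca_j$ is bounded by a constant times the initial value of $|\langle R(t),z\rangle|$, because each step is a $W(t)$-orthogonal projection.

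### 4.3 The Prescribed Steps

Assume, in contrast to (3.5), that

$$\frac1{2\alpha+1}<\rho<1-\frac2d. \tag{4.2}$$

Such a $\rho$ exists precisely when $\alpha>1/(d-2)$. For $J\in\mathbb N$ put

$$n_J=2^{dJ},\qquad \sigma_J=n_J^{-\alpha-1/2}.$$

Choose mutually orthogonal subspaces $H_J\subset H$ of complex dimension $n_J$ whose closed sum has infinite codimension. Set $Z_p=\mathbb C^d\oplus\bigoplus_{J>p}H_J$.

**Lemma 4.3** *For every $p_0\ge1$ there is a real analytic $f$ of finite rank with $\|f\|_0^2=\sum_{J\ge p_0}n_J^{-2\alpha}$, and a sequence of steps starting from $f$, divided into stages $p=p_0,p_0+1,\dots$, with the following properties.*

(i) *Stage $p$ has between $n_p$ and $C_1n_p$ steps, all with vectors in $Z_p$. Here $C_1$ depends only on $d,\kappa,\rho$.*

(ii) *Throughout stage $p$, $\|R|_{Z_p}\|\le\omega\sigma_p$. Here $\omega$ depends only on $d,\rho,\alpha$, and $\omega\to0$ as $\alpha\to\infty$.*

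(iii) *At the beginning of stage $p$, $s_{n_p}(R|_{H_p})\ge\sigma_p/3$.*

*Proof* Index an orthonormal basis $e_{J,\nu}$ of $H_J$ by $\nu\in\{0,\dots,2^J-1\}^d$. Let $[\nu]_k$ be obtained by rounding each entry of $\nu$ down to a multiple of $2^k$. For $0\le k\le J$ set

$$F_{J,k}=\sigma_J\,g\sum_\nu\chi^{[\nu]_k}e_{J,\nu}.$$

Then $\|F_{J,k}\|_0=n_J^{-\alpha}$ and $\|F_{J,k}\|_{\mathbb C}=\sigma_J2^{dk/2}$. We take

$$f=\sum_{J\ge p_0}F_{J,k_J},\qquad k_J=\min\{J,\lfloor(J-p_0)/\rho\rfloor\}.$$

Since $\rho<1$, we have $k_J=J$ for all large $J$. The corresponding terms all have the parametric factor $g$. Thus $f$ has finite rank and is real analytic.

*Passes.* The pass $(J,k)$ approximately transforms $F_{J,k}$ into $F_{J,k-1}$. Let $\Pi_{k,j}$ be the orthogonal projection in $H_J$ onto those indices $\nu$ for which the binary digit of $\nu_j$ with value $2^{k-1}$ equals one. This index set is a union of dyadic cubes of side $2^{k-1}$. For $j=1,\dots,d$ in turn, apply Lemma 4.2 to the normalized indicator vector $z$ of each of these cubes, with

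$$\lambda=2^{k-1},\qquad \varepsilon=\varepsilon_k=1/(5dk^2).$$

Before each application, the coordinates of $R(t)$ in $H_J$ are constant on every such cube. Hence the pass multiplies the range of $\Pi_{k,j}$ by $(1+\eta_{k,j})\chi_j^{\lambda}$, where $\|\eta_{k,j}\|_\infty\le\varepsilon_k$. It takes at most $C2^{d(J-k)}4^kk^2$ steps, with $C$ depending on $d$ and $\kappa$.

Let $\tilde F_{J,k}$ be the actual $H_J$-component after the passes $(J,k_J),\dots,(J,k+1)$. It arises from $F_{J,k}$ by applying the multipliers $1+\eta_{l,j}(t)\Pi_{l,j}$ for $k<l\le k_J$ and $1\le j\le d$. Multiplication by $\eta_{l,j}\Pi_{l,j}$ has norm at most $\varepsilon_l$ with respect to $\|\cdot\|_{\mathbb C}$. Since $\prod_l(1+\varepsilon_l)^d\le3/2$, we obtain

$$\|\tilde F_{J,k}-F_{J,k}\|_{\mathbb C}\le\tfrac12\sigma_J2^{dk/2}. \tag{4.3}$$

Within the pass $(J,k)$, the completed applications of Lemma 4.2 amount to at most $d$ multipliers $1+\eta(t)\Pi$, with $\Pi$ a projection and $|\eta|\le3$. The application in progress is controlled by the observation after that lemma. Thus the component in $\mathbb C^d\oplus H_J$ has operator norm at most $C\sigma_J2^{dk/2}$ throughout the pass, with $C$ depending only on $d$.

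*Schedule.* Perform the pass $(J,k)$, $1\le k\le k_J$, in stage $p=J-\lceil\rho k\rceil$. Within a stage, perform the passes in order of decreasing $k$. By the definition of $k_J$, only stages $p\ge p_0$ occur.

Stage $p$ involves only blocks $J>p$, and at most one block for each $k$. Its length is at most

$$C\,2^{dp}\sum_{k\ge1}k^2\,2^{(d\rho-d+2)k},$$

and the series converges by (4.2). The stage contains the pass $(p+1,1)$, which has at least $n_p$ steps. This proves (i).

All passes of a block $J>p$ that remain at the beginning of stage $p$ have $k\le(J-p)/\rho$. Hence, during this stage,

$$\|R|_{Z_p}\|\le C\sum_{J>p}\sigma_J2^{d(J-p)/(2\rho)}=C\sigma_p\sum_{l\ge1}2^{-dl(2\alpha+1-1/\rho)/2}.$$

Together with (4.2), this proves (ii).

At the beginning of stage $p$, the $H_p$-component is $\tilde F_{p,0}$. Since $\|\langle F_{p,0},z\rangle\|_0=\sigma_p|z|$ on $H_p$, estimate (4.3) gives

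$$\|Rz\|_0^2+\|R(\mathrm iz)\|_0^2=\|\langle R,z\rangle\|_0^2\ge\sigma_p^2|z|^2/4\qquad(z\in H_p).$$

If (iii) failed, $R$ would have norm less than $\sigma_p/3$ on a real subspace of $H_p$ of dimension $n_p+1$. Such a subspace contains a pair $z,\mathrm iz\ne0$, which is a contradiction. □

### 4.4 Making the Steps Admissible

Let $Y=Z\oplus E$ be an orthogonal decomposition with $\mathbb C^d\subset Z$ and $\dim E=\infty$. Then $W(t)$ is the identity on $E$. Write $R_Z$ and $R_E$ for the restrictions of $R$, and assume that $R_E$ has finite rank. For a fixed $n$ put

$$s=\|R_E\|,\qquad V=s_1(R_E)\cdots s_n(R_E).$$

The number $V$ is the largest volume spanned by the images of $n$ orthonormal vectors in $E$, and $s\ge V^{1/n}$. We assume $V>0$.

Let $z\in Z$ be a unit vector. A finite sequence of steps *simulates* $z$ if its vectors lie in $E\oplus\mathbb Rz$ and the last one is $z$. Such a sequence has exactly the same effect on $R_Z$ as the single step with vector $z$. Indeed, the earlier steps change $R_Z$ only by terms $u\otimes z$, and the last step removes them.

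**Lemma 4.4** *One can simulate $z$ by at most two steps that are $\gamma$-admissible with $\gamma=cs/(s+\|R_Z\|)$, and that leave $V$ at least $2/3$ of its former value. Here $c>0$ depends only on $d$.*

*Proof* Put $x=(WR,z)$. By (4.1), $\Delta(R)\le C(s+\|R_Z\|)$. If $\|x\|_0\ge s/6$, the step with vector $z$ suffices.

Otherwise let $e$ be a leading right singular vector of $R_E$, and first take $v=z+e/3$. The function $(WR,v)=x+Re/3$ has norm between $s/6$ and $s/2$. Thus the gain is at least $cs$, and $R'=R-u\otimes v$ with $\|u\|_0\le s$. In particular, $\Delta(R')\le C(s+\|R_Z\|)$.

On $E$, only the image of $e$ has changed, and by at most $s/3$. Its distance from the span of the images of the other right singular vectors is therefore at least $2s/3$. This proves the assertion about $V$. Finally, $(WR',v)=0$ gives $(WR',z)=-R'e/3$, which has norm at least $2s/9$. Hence the step with vector $z$ is now admissible. □

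For $\gamma$ close to one, we have to move almost an entire leading singular direction into $z$.

**Lemma 4.5** *For every $\gamma\in(0,1)$ there are $K\in\mathbb N$, $C_2>0$, and $\varepsilon\in(0,1/2)$, depending only on $\gamma$ and $d$, with the following property. If $\kappa\le\varepsilon$, $n\ge K$, and $\|R_Z\|\le\varepsilon s$, then there is a finite sequence of $\gamma$-admissible steps that leaves $V$ at least $e^{-C_2}$ times its former value and either*

(A) *simulates $z$ and at most doubles $s$, or*

(B) *leaves $R_Z$ unchanged and reduces $s$ to at most $(1-\varepsilon)s$.*

*Proof* Fix $\delta\in(0,1/2)$ such that $\gamma'=(1-2\delta^2)^{1/2}>\gamma$.

*A Euclidean construction.* Let $X$ be a real space with orthonormal basis $y,z,e_l,e_l'$, where $1\le l<K$. Let $P$ be the orthogonal projection onto the span of $y,e_1,\dots,e_{K-1}$. For unit vectors $w_l$ in the plane spanned by $y$ and $z$, put

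$$v_l=\gamma'e_l+\delta e_l'+\delta w_l\quad(l<K),\qquad v_K=z,$$

$$\Pi_l=1-v_lv_l^*,\qquad A_l=P\Pi_1\cdots\Pi_l .$$

We claim that $K$ and the $w_l$ can be chosen so that

$$|A_{l-1}v_l|\ge\gamma'\qquad(1\le l\le K). \tag{4.4}$$

For $l<K$ this follows from $A_{l-1}^*e_l=e_l$. For $l=K$ we use

$$|A_{K-1}z|\ge(z,\Pi_{K-1}\cdots\Pi_1y).$$

The vector $\Pi_{l-1}\cdots\Pi_1y$ is orthogonal to $e_l$ and $e_l'$. Hence $\Pi_l$ acts on its component in the plane as $1-\delta^2w_lw_l^*$. Repeating the same $w_l=w$ approximates $1-ww^*$ arbitrarily well. In this way we approximate the successive projections onto the lines at angles $j\pi/(2M)$ from $y$, for $j=1,\dots,M$. They map $y$ to $\cos^M(\pi/(2M))\,z$. For large $M$ and sufficiently many repetitions, (4.4) follows.

Moreover, $A_K$ has rank $K$. To see this, let $x=Px$ and $x_l=\Pi_l\cdots\Pi_1x$, and suppose that $x_K=0$. For $l<K$ we have $(x_K,e_l')=-\delta(x_{l-1},v_l)$. Hence none of the first $K-1$ projections moves $x$. Since $x\perp z$, it follows that $x=x_K=0$.

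As $A_Kz=0$, there are thus a $K$-dimensional subspace $X'\subset X\cap z^\perp$ and a number $c_*\in(0,1)$ such that $|A_Kx|\ge2c_*|x|$ on $X'$.

*Case (A).* Suppose $s_K(R_E)\ge(1-\varepsilon)s$. Embed $X$ in $E\oplus\mathbb Rz$ by taking $y,e_1,\dots,e_{K-1}$ to be leading right singular vectors of $R_E$, and the $e_l'$ to be orthonormal vectors in its kernel. Let $U$ map these right singular vectors to the corresponding left ones. Then $\|R|_X-sUP\|\le2\varepsilon s$.

Perform the steps with vectors $v_1,\dots,v_K$, and let $R^l$ be the result of the first $l$ of them. By (4.1) and induction, $\|R^l-R\Pi_1\cdots\Pi_l\|\le C\varepsilon s$, where $C$ depends on $K$ and $d$. Consequently,

$$\|R^l\|\le(1+C\varepsilon)s,\qquad \|R^l|_X-sUA_l\|\le C\varepsilon s.$$

For small $\varepsilon$, estimates (4.1) and (4.4) show that all steps are $\gamma$-admissible, and $s$ at most doubles.

We may also assume $C\varepsilon\le c_*$. Then, for $x\in X'$, the projection of $R^Kx$ onto the range of $U$ has norm at least $c_*s|x|$. The right singular vectors of $R_E$ numbered $K+1,\dots,n$ are orthogonal to $X$. Their images are unchanged and orthogonal to the range of $U$. Adjoining an orthonormal basis of $X'$ to them, we obtain an image volume of at least $c_*^KV$.

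*Case (B).* Otherwise, fewer than $K$ singular values of $R_E$ are at least $(1-\varepsilon)s$. For each of them, with right singular vector $e$, perform the step with vector $(1-\delta^2)^{1/2}e+\delta e'$. Here $e'\in E$ is a unit vector in the current kernel.

Since $W=1$ on $E$, this step multiplies the singular value by $\delta$ and leaves the other nonzero ones unchanged. Its gain is at least $\gamma'(1-\varepsilon)s$, whereas $\Delta\le(1+C\varepsilon)s$. So it is $\gamma$-admissible for small $\varepsilon$. Afterwards $\|R_E\|\le(1-\varepsilon)s$, and $V$ is at least $\delta^K$ times its former value. □

### 4.5 Proof of Theorem 4.1

In stage $p$ of Lemma 4.3 take $Z=Z_p$, $E=Z_p^\perp$, and $n=n_p$, and replace each prescribed step by a simulation. The $Z_p$-component then evolves exactly as prescribed. Since $H_{p+1}$ and $Z_{p+1}$ lie in $Z_p$, property (iii) remains valid, and (ii) holds between simulations. Since $H_p\subset E$, every stage begins with $V^{1/n}\ge\sigma_p/3$.

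*Part (a).* Choose $\rho$ as in (4.2), any $\kappa$ with $L\in\mathbb N$, and $p_0=1$. Use Lemma 4.4. A stage has at most $C_1n$ simulations, so before each of them

$$s\ge V^{1/n}\ge(2/3)^{C_1}\sigma_p/3,\qquad \|R_Z\|\le\omega\sigma_p .$$

Hence all steps are $\gamma$-admissible for one $\gamma>0$ that is independent of $p$.

*Part (b).* Take $K,C_2,\varepsilon$ from Lemma 4.5. Fix $\kappa\le\varepsilon$ with $L\in\mathbb N$, and let $\rho=1/4$. This determines $C_1$. Put

$$C_3=C_1+2(1+C_1)/\varepsilon .$$

Choose $\alpha$ so large that (4.2) holds and $\omega\le\varepsilon e^{-C_2C_3}/3$. Finally choose $p_0$ so large that $\|f\|_W^2\le1/2$ and

$$n_p\ge\max\{K,\ 2C_2/\varepsilon,\ \log(3/\sigma_p)\}\qquad(p\ge p_0).$$

Since the energy norm never increases, we always have $s\le1$.

In stage $p$, apply Lemma 4.5 repeatedly, and move on to the next prescribed vector whenever case (A) occurs. Suppose that (A) has occurred $a\le C_1n$ times so far, and (B) has occurred $a'$ times. Then

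$$\frac{\sigma_p}3\,e^{-C_2(a+a')/n}\le V^{1/n}\le s\le2^a(1-\varepsilon)^{a'}.$$

Taking logarithms gives $\varepsilon a'/2\le n+a$, and hence $a+a'\le C_3n$. Therefore $s\ge\sigma_pe^{-C_2C_3}/3$ and $\|R_Z\|\le\varepsilon s$. The hypotheses of Lemma 4.5 thus persist, and the stage is completed in finitely many $\gamma$-admissible steps.

*The lower bound.* In both cases, at least $n_p$ steps have been made by the end of stage $p$. At that moment Lemma 4.3(iii) gives

$$\|R\|_0\ge n_{p+1}^{1/2}\,\sigma_{p+1}/3=n_{p+1}^{-\alpha}/3 .$$

Given $m$, take the smallest $p\ge p_0$ with $n_p\ge m$. By monotonicity of the energy norm, $\|R_m\|_W\ge c\,n_{p+1}^{-\alpha}\ge c'm^{-\alpha}$. □

*Remark 4.6* For large $d$, the order in part (a) cannot be reached with $\gamma$ close to one. A $\gamma$-greedy expansion is a realization of the weak greedy algorithm, so for $f$ of finite rank it converges at least with the order $\gamma/(4+2\gamma)$ [18].

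## 5 Galerkin Updates

For a finite-dimensional subspace $S\subset Y$, let $Q_S(t)$ be the $W(t)$-orthogonal projection onto $S$. An *update* after step $m$ replaces $R_m$ by $f-Q_Sf$, where $S$ is spanned by the $m$ vectors used so far. It recomputes all parametric factors, keeps the rank of the approximation at most $m$, and does not increase the error. The next lemma shows that it also removes the accumulated defects.

**Lemma 5.1** *If $e_r(f)\le A(r+1)^{-\alpha}$ for all $r\ge0$, then $e_r(f-Q_Sf)\le CA(r+1)^{-\alpha}$ for all $r\ge0$, with $C$ independent of $S$.*

*Proof* Fix one value of $h$ in (2.1). On $T_i$, put $N(t)=\sum_j\xi_j(t)E_j$, and let $P$ be the orthogonal projection onto $W_i^{1/2}S$. Then

$$W_i^{1/2}Q_SW_i^{-1/2}=\sum_{n\ge0}(-PNP)^nP(1+N).$$

Hence $1-Q_S=\sum_nM_n$, where $\|M_n(t)\|\le C2^{-n}$ and, on each cube, $M_n$ is an operator polynomial in $\xi$ of degree at most $n+1$. Multiplication by $M_n$ increases the rank by a factor of at most $h^{-d}(n+2)^\ell$. With $r_n=\lfloor rh^d(n+2)^{-\ell-2}\rfloor$ we obtain

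$$e_r(f-Q_Sf)\le C\sum_n2^{-n}e_{r_n}(f)\le CA(r+1)^{-\alpha}.\qquad\square$$

**Theorem 5.2** *Let $W$ satisfy (1.1) with arbitrary $d$, and let $0<\gamma\le1$. If all steps are $\gamma$-admissible and an update is made after the steps $1,2,4,8,\dots$, then (1.4) holds for every $\alpha>0$.*

*Proof* Let $m$ be a power of two, let $R_m$ denote the updated error, and let $r\ge1$. For $0\le k<m$, the difference $R_{m+k}-R_m$ has rank at most $k$. Thus $e_{r+k}(R_{m+k})\le e_r(R_m)$. Lemmas 2.2 and 5.1 give

$$\|R_{m+k}\|_W^2\le C_4(r+k)\Delta(R_{m+k})^2+C_4A^2r^{-2\alpha}$$

with $C_4\ge1$. Put $c=\gamma^2/C_4$ and $x_k=\|R_{m+k}\|_W^2-C_4A^2r^{-2\alpha}$. Admissibility yields

$$x_{k+1}\le\Big(1-\frac c{r+k}\Big)x_k .$$

Consequently,

$$\|R_{2m}\|_W^2\le(r/m)^c\,\|R_m\|_W^2+C_4A^2r^{-2\alpha}.$$

Choose a power of two $M$ with $M^{-c}\le2^{-2\alpha-1}$. For $m\ge M$, the choice $r=m/M$ gives

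$$(2m)^{2\alpha}\|R_{2m}\|_W^2\le\tfrac12m^{2\alpha}\|R_m\|_W^2+CA^2 .$$

Hence $m^{\alpha}\|R_m\|_W\le CA$ along the powers of two. Monotonicity of the error covers the remaining $m$. □

## 6 Conclusion

For problems of the form (1.1), weak greedy rank-one expansions inherit every algebraic rate of best approximation when there are at most two parameters. With $d\ge3$ parameters, the supremum of the orders inherited for all problems and all $\gamma>0$ is exactly $1/(d-2)$. No fixed positive relative tolerance in the rank-one problems prevents saturation, whereas logarithmically many Galerkin updates do.

The lower bounds are worst-case statements about specially chosen admissible steps, and they do not describe the typical behavior of a particular inner solver. Two cases remain open for $d\ge3$: the endpoint $\alpha=1/(d-2)$, and the question whether the exact method, $\gamma=1$, can saturate.
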